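\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\sipp}{\textsc{SiPP}\xspace}
\newcommand{\sippdet}{\textsc{SiPPDet}\xspace}
\newcommand{\sipprand}{\textsc{SiPPRand}\xspace}
\newcommand{\sipphybrid}{\textsc{SiPPHybrid}\xspace}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\f}{f_\theta}
\newcommand{\fHat}{f_{\hat\theta}}

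\title{A Short Proof of the Compression Bound for\\ Sensitivity-informed Pruning of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the network compression bound for \sipp, the pruning method of Baykal, Liebenwein, Gilitschenski, Feldman, and Rus, with the same error, sample size, and failure probability. Their regularity assumption makes every empirical sensitivity so large that the bound charges more for deleting one weight than the worst-case cost of deleting its whole layer. The theorem therefore follows from a union bound and the triangle inequality, without any approximation guarantee for individual weights, patches, or sign patterns. The argument yields a smaller error bound that is valid for every choice of deleted weights. We also state explicitly a hypothesis that the original proof invokes along the way, and show that it cannot be dropped.
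\end{abstract}

\section{Introduction}
\label{sec:introduction}

A trained neural network often needs more memory and time than the device running it can offer. \emph{Pruning} lowers these costs by setting weights to zero. The basic theoretical question is how far this moves the network's output, particularly on inputs that the pruning algorithm has never seen.

Baykal et al.~\cite{sipp} answer this question for their method \sipp, which scores each weight by its \emph{empirical sensitivity} on a small sample. Their main result \cite[Theorem~13]{sipp} bounds the relative output error by a weighted sum of discarded sensitivities.\footnote{Statement numbers refer to the arXiv version of~\cite{sipp}, which we have not compared with the journal version. Theorem~13 is the ``Network compression bound'' of its Appendix~D.5, and Theorem~4 is the informal form.} The proof carries a probabilistic approximation guarantee through six auxiliary results: from a weight to a patch, then to each of four sign patterns, then to a layer, and finally to the network.

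We show that this chain is unnecessary. In the theorem, the error allowed for layer $\ell$ is a product $\kappa^\ell\Delta^\ell\cdot\eps^\ell$, where only $\eps^\ell$ involves sensitivities. The first factor already pays for an arbitrary deletion from the layer. With high probability, the second factor exceeds $1$ in every layer that loses a weight. These two facts are independent of each other, and each takes a few lines to prove.

The statement we prove is the one treated in~\cite[Appendix~D.5]{sipp}. It concerns the deterministic variant \sippdet, and it includes the condition on $\kappa^\ell$ and $\Delta^\ell$ that is invoked inside the proofs there but is not displayed as an assumption.

Our contributions are as follows:
\begin{enumerate}
\item A self-contained proof of the compression bound with unchanged constants (Section~\ref{sec:analysis}).
\item Two strengthenings that come from the same argument: a smaller bound that holds for every deletion rule, and the original bound under a weaker regularity assumption (Section~\ref{sec:discussion}).
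\item Examples showing that the condition on $\kappa^\ell$ and $\Delta^\ell$ cannot be omitted, and that the statement does not carry over verbatim to the sampling variants (Appendix~\ref{sec:examples}).
\end{enumerate}

\section{Related Work}
\label{sec:related-work}

\paragraph{Network pruning.}
Classical criteria select weights by their estimated effect on the loss~\cite{lecun} or by magnitude~\cite{han}. Empirical sensitivity was introduced for fully-connected networks in~\cite{blg}, extended to shared weights in~\cite{sipp}, and applied to filters in~\cite{filters}. The coresets of~\cite{tukan} avoid assumptions on the data, but concern a different algorithm and guarantee. The only earlier proof of the \sipp bound that we know of is the original one.

\paragraph{Theoretical foundations.}
Our tools are standard. Bounding the output error by layer errors times the norms of later layers appears in~\cite{nettrim,dong,neyshabur} and in \cite[Lemma~12]{sipp}. In particular, Dong et al.\ \cite[Theorem~3.2]{dong} give the form with Frobenius norms. We write this step as a telescoping sum, as in~\cite{suzuki}. Comparing a layer's error with its total absolute signal is an idea found in~\cite{blg,relief}. The probability calculation in our Lemma~\ref{lem:large} occurs inside the proof of \cite[Lemma~5]{sipp}, where it serves to compare a sensitivity with the importance of a weight at a new input. What we add is the observation that this calculation makes the comparison, and the approximation lemmas built on it, dispensable.

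\section{Background}
\label{sec:background}

We keep the model and notation of~\cite{sipp}. A network $\f$ has parameters $\theta=(W^1,\dots,W^L)$, and its inputs follow a distribution $\cD$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_0$ for the number of nonzero entries. Absolute values, inequalities, and the parts $v^{\pm}=\max\{\pm v,0\}$ are taken entrywise.

\paragraph{Network notation.}
Starting from $A^0(x)=x$, the network computes
\[
Z^\ell(x)=W^\ell*A^{\ell-1}(x),\qquad A^\ell(x)=\phi^\ell(Z^\ell(x)),\qquad \f(x)=A^L(x).
\]
Layer $\ell$ consists of parameter groups $W_i^\ell$, $i\in[c^\ell]$, such as neurons or filters. The nonzero weights of a group are $w_j$, $j\in\cI_i^\ell$. Each group has a nonempty set $\cA_i^\ell$ of \emph{patches}, where a patch $a(x)$ lists distinct coordinates of $A^{\ell-1}(x)$, possibly padded with zeros. Each patch produces one coordinate $\sum_{j\in\cI_i^\ell}w_ja_j(x)$ of $Z^\ell(x)$. Let $\eta$ be the total number of these coordinates over all layers, and let $\rho=\max_{i,\ell}\abs{\cI_i^\ell}$. Thus the network has at most $\eta\rho$ nonzero weights.

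We denote by $\norm{W^\ell}_F$ the Frobenius norm of the matrix of $v\mapsto W^\ell*v$. Every entry of this matrix is a weight or zero. So if $\hat W^\ell$ is obtained by \emph{deleting} weights, that is, by setting them to zero, then
\begin{equation}
\label{eq:frobenius}
\norm{\hat W^\ell*v}\le\norm{\hat W^\ell}_F\norm{v}\le\norm{W^\ell}_F\norm{v}.
\end{equation}

\paragraph{Problem definition.}
Given a budget $\cB$ and $\delta\in(0,1)$, the task is to find $\hat\theta$ with $\norm{\hat\theta}_0\le\cB$, together with an error $\eps$ such that $\norm{\fHat(x)-\f(x)}\le\eps\norm{\f(x)}$ with probability at least $1-\delta$. The probability is over the algorithm's sample and an independent input $x\sim\cD$.

\section{Method}
\label{sec:method}

We recall \sippdet from~\cite{sipp}. It draws a sample $\cS$ of $n$ independent points from $\cD$ and performs three steps.

\paragraph{\textsc{EmpiricalSensitivity}.}
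For $j\in\cI_i^\ell$, the relative importance and the empirical sensitivity of $w_j$ are
\[
g_j(x)=\max_{a\in\cA_i^\ell}\ \max_{\sigma,\tau\in\{+,-\}}
\frac{w_j^\sigma a_j^\tau(x)}{\sum_{k\in\cI_i^\ell}w_k^\sigma a_k^\tau(x)}\in[0,1],
\qquad
s_j=\max_{x\in\cS}g_j(x),
\]
with $0/0=0$. Let $S_i^\ell$ be the sum of the sensitivities in the group, and let $S_i^\ell(N)$ be the sum of the $N$ largest.

\paragraph{\textsc{OptAlloc}.}
Integer budgets $N_i^\ell\ge0$ are chosen to minimize $\sum_{i,\ell}\bigl(S_i^\ell-S_i^\ell(N_i^\ell)\bigr)$ subject to $\sum_{i,\ell}N_i^\ell\le\cB$.

\paragraph{\textsc{Sparsify}.}
Each group keeps its $N_i^\ell$ most sensitive weights, and the others are deleted. Hence $S_i^\ell-S_i^\ell(N_i^\ell)$ is the total sensitivity of the weights deleted from $W_i^\ell$.

\section{Analysis}
\label{sec:analysis}

This section contains the complete proof. We first show that all sensitivities are large, then bound the effect of an arbitrary deletion, and finally compare the result with the claimed error.

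\subsubsection*{Empirical sensitivity}

The following is \cite[Assumption~1]{sipp}.

\begin{assumption}[Regularity]
\label{asm:regularity}
There are constants $C,K>0$ such that $\PP_{x\sim\cD}\bigl(g_j(x)\le1/C\bigr)\le e^{-1/K}$ for every weight $w_j$.
\end{assumption}

\begin{lemma}[All sensitivities are large]
\label{lem:large}
If Assumption~\ref{asm:regularity} holds and $n\ge K\log(6\eta\rho/\delta)$, then with probability at least $1-\delta/6$ every weight satisfies $Cs_j>1$.
\end{lemma}

\begin{proof}
By independence, $\PP(s_j\le1/C)=\PP(g_j(x)\le1/C)^n\le e^{-n/K}\le\delta/(6\eta\rho)$. Take a union bound over the at most $\eta\rho$ weights.
\end{proof}

\subsubsection*{Error guarantee for arbitrary deletions}

We use \cite[Assumption~2]{sipp} with the normalization adopted there.

\begin{assumption}[Activations]
\label{asm:lipschitz}
Each $\phi^\ell$ is $1$-Lipschitz.
\end{assumption}

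\begin{definition}[Sign complexity and layer condition number~\cite{sipp}]
For $\sigma,\tau\in\{+,-\}$, let $Z^{\ell\sigma\tau}(x)=(W^\ell)^\sigma*(A^{\ell-1}(x))^\tau$. Put
\[
\Delta^\ell(x)=\frac{\sum_{\sigma,\tau}\norm{Z^{\ell\sigma\tau}(x)}}{\norm{Z^\ell(x)}},
\qquad
\kappa^\ell(x)=\Bigl(\prod_{k=\ell+1}^L\norm{W^k}_F\Bigr)\frac{\norm{Z^\ell(x)}}{\norm{\f(x)}},
\]
and let $\Delta^\ell=\max_{x\in\cS}\Delta^\ell(x)$ and $\kappa^\ell=\max_{x\in\cS}\kappa^\ell(x)$.
\end{definition}

As is implicit in~\cite{sipp}, these denominators are taken to be nonzero almost surely, and we consider only inputs at which they are nonzero.

\begin{lemma}[Cost of an arbitrary deletion]
\label{lem:deletion}
Let $\hat\theta$ be obtained from $\theta$ by deleting any set of weights, and let $\cP$ be the set of layers that lose a weight. Under Assumption~\ref{asm:lipschitz}, every input $x$ satisfies
\[
\norm{\fHat(x)-\f(x)}\le\sum_{\ell\in\cP}\kappa^\ell(x)\Delta^\ell(x)\,\norm{\f(x)}.
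\]
\end{lemma}

\begin{proof}
Since $\abs{W^\ell-\hat W^\ell}\le\abs{W^\ell}$ and $\abs{v}=v^++v^-$, we have entrywise
\begin{equation}
\label{eq:entrywise}
\bigl|(W^\ell-\hat W^\ell)*A^{\ell-1}(x)\bigr|\le\abs{W^\ell}*\abs{A^{\ell-1}(x)}=\sum_{\sigma,\tau}Z^{\ell\sigma\tau}(x).
\end{equation}
Let $y^\ell$ be the output at $x$ of the network $(W^1,\dots,W^\ell,\hat W^{\ell+1},\dots,\hat W^L)$. Then $y^0=\fHat(x)$, $y^L=\f(x)$, and $y^\ell=y^{\ell-1}$ for $\ell\notin\cP$. The vectors $y^\ell$ and $y^{\ell-1}$ are the images of $W^\ell*A^{\ell-1}(x)$ and $\hat W^\ell*A^{\ell-1}(x)$ under the same map, namely $\phi^\ell$ followed by the pruned layers $\ell+1,\dots,L$. By~\eqref{eq:frobenius} and Assumption~\ref{asm:lipschitz}, this map has Lipschitz constant at most $\prod_{k>\ell}\norm{W^k}_F$. So~\eqref{eq:entrywise} gives
\[
\norm{y^\ell-y^{\ell-1}}\le\Bigl(\prod_{k>\ell}\norm{W^k}_F\Bigr)\sum_{\sigma,\tau}\norm{Z^{\ell\sigma\tau}(x)}=\kappa^\ell(x)\Delta^\ell(x)\,\norm{\f(x)}.
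\]
Sum over $\ell\in\cP$.
\end{proof}

\subsubsection*{Network compression bound}

The theorem is phrased in terms of the sample maxima $\kappa^\ell$ and $\Delta^\ell$. In the proofs of their Lemma~11 and Theorem~13, Baykal et al.\ appeal to an additional, unspecified regularity condition in order to have $\Delta^\ell(x)\le\Delta^\ell$ and $\kappa^\ell(x)\le\kappa^\ell$ in all layers at a new input. Their union bound gives four sixths of $\delta$ to the four sign patterns, which leaves $\delta/3$ for these inequalities. The following weaker requirement is enough for us.

\begin{assumption}[Representative sample]
\label{asm:sample}
With probability at least $1-5\delta/6$ over $\cS$ and an independent $x\sim\cD$, we have $\kappa^\ell(x)\Delta^\ell(x)\le\kappa^\ell\Delta^\ell$ for all $\ell\in[L]$.
\end{assumption}

\begin{theorem}[Network compression bound]
\label{thm:main}
Let $\delta\in(0,1)$ and $n\ge K\log(6\eta\rho/\delta)$, and suppose that Assumptions~\ref{asm:regularity}--\ref{asm:sample} hold. For every budget $\cB$, the output $\hat\theta$ of \sippdet satisfies $\norm{\hat\theta}_0\le\cB$, $\norm{\hat W_i^\ell}_0\le N_i^\ell$ for all $i$ and $\ell$, and
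\[
\PP_{\cS,x}\Bigl(\norm{\fHat(x)-\f(x)}\le\eps\norm{\f(x)}\Bigr)\ge1-\delta,
\qquad
\eps=C\sum_{\ell=1}^L\kappa^\ell\Delta^\ell\max_{i\in[c^\ell]}\bigl(S_i^\ell-S_i^\ell(N_i^\ell)\bigr).
\]
\end{theorem}

\begin{proof}
The size bounds hold by construction. With probability at least $1-\delta$, the events of Lemma~\ref{lem:large} and Assumption~\ref{asm:sample} both occur. Suppose they do, and put $\eps^\ell=C\max_i\bigl(S_i^\ell-S_i^\ell(N_i^\ell)\bigr)\ge0$. Each layer $\ell\in\cP$ loses some weight $w_j$, so $\eps^\ell\ge Cs_j>1$. By Lemma~\ref{lem:deletion},
\begin{equation}
\label{eq:chain}
\frac{\norm{\fHat(x)-\f(x)}}{\norm{\f(x)}}
\le\sum_{\ell\in\cP}\kappa^\ell\Delta^\ell
\le\sum_{\ell=1}^L\kappa^\ell\Delta^\ell\eps^\ell=\eps,
\end{equation}
as claimed.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with the original proof.}
Section~\ref{sec:analysis} never uses the formula for $g_j$ and never relates a sensitivity to an approximation error. This removes both sensitivity inequalities, the guarantee for a patch, and its aggregation over groups for each sign pattern \cite[Lemmas~5, 6, 9 and Corollary~10]{sipp}. The union bounds over patches and sign patterns go with them. The probabilistic layer bound \cite[Lemma~11]{sipp} is replaced by~\eqref{eq:entrywise}, which always holds, so the propagation of errors involves no probability.

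\paragraph{What the bound certifies.}
The first inequality in~\eqref{eq:chain} holds simultaneously for all sets of deleted weights. It gives the smaller error $\sum_{\ell\in\cP}\kappa^\ell\Delta^\ell$ and does not need Assumption~\ref{asm:regularity}.

This also exposes a limitation of the theorem. We have $\Delta^\ell\ge1$ by the triangle inequality. If all activations fix $0$, as ReLU does, then $\kappa^\ell\ge1$ by~\eqref{eq:frobenius}. On the event of Lemma~\ref{lem:large}, deleting even one weight then forces $\eps>1$, a tolerance that the zero network meets as well. The limitation comes from Assumption~\ref{asm:regularity} and says nothing against the empirical performance of \sipp.

\paragraph{Generalization to small sensitivities.}
The earlier work \cite[Assumption~1]{blg} scales the threshold by the essential supremum $M_j\le1$ of $g_j(x)$. This weaker assumption allows $Cs_j$ to be small. Our argument covers it after one change to~\eqref{eq:entrywise}.

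\begin{proposition}
Theorem~\ref{thm:main} remains true if Assumption~\ref{asm:regularity} is weakened to $\PP\bigl(g_j(x)\le M_j/C\bigr)\le e^{-1/K}$ for every weight $w_j$.
\end{proposition}

\begin{proof}
The calculation in Lemma~\ref{lem:large} now shows that, with probability at least $1-\delta/6$, we have $Cs_j>M_j\ge g_j(x)$ for all $j$. In any patch, $\abs{w_ja_j(x)}=w_j^\sigma a_j^\tau(x)$ for some signs $\sigma,\tau$, so $\abs{w_ja_j(x)}\le g_j(x)\sum_k\abs{w_ka_k(x)}$. Summing over the deleted weights of the group gives
\[
\bigl|(W^\ell-\hat W^\ell)*A^{\ell-1}(x)\bigr|\le\eps^\ell\,\abs{W^\ell}*\abs{A^{\ell-1}(x)}.
\]
With this in place of~\eqref{eq:entrywise}, the proof of Lemma~\ref{lem:deletion} bounds the relative error by $\sum_\ell\kappa^\ell(x)\Delta^\ell(x)\eps^\ell$. This is at most $\eps$ on the event of Assumption~\ref{asm:sample}.
\end{proof}

\section{Conclusion}
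\label{sec:conclusion}

We derived the \sipp compression bound from a lower bound on the sensitivities and a worst-case estimate for deleting weights. The derivation shows that, under its original assumption, the theorem does not depend on the algorithm choosing its weights well. Sensitivities enter the error analysis only under the scaled assumption of~\cite{blg}, and there a single entrywise inequality accounts for them.

\appendix
\section{Supplementary Material: Scope of the Statement}
\label{sec:examples}

The wording of \cite[Theorem~13]{sipp} leaves three points to be settled by its proof and surrounding text: the condition on $\kappa^\ell$ and $\Delta^\ell$, the meaning of $\norm{\cdot}_F$ for shared weights, and the variant of the algorithm. We followed that proof on each point. The examples below show that the broader readings are false. They all use identity activations and $K=1$, and none is needed for the proof of Theorem~\ref{thm:main}.

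\subsection{The condition on sign complexity and condition number}

Take one neuron with weights $(1,1,-1)$, and let $\cB=2$, $C=11$, and $\delta=0.01$. The prescribed sample size is $n=\lceil\log1800\rceil=8$. The input is $u=(1,9,5)$ with probability $0.9$ and $v=(6,0,5)$ otherwise. The importances are $(0.1,0.9,1)$ at $u$ and $(1,0,1)$ at $v$, so Assumptions~\ref{asm:regularity} and~\ref{asm:lipschitz} hold. Moreover, $\kappa^1(x)=1$ at both inputs, $\Delta^1(u)=3$, and $\Delta^1(v)=11$.

With probability $0.9^8\cdot0.1>0.04>\delta$, all sample points equal $u$ and the new input is $v$. In that case the first weight is deleted and $\eps=11\cdot3\cdot0.1=3.3$. The output moves from $1$ to $-5$, a relative error of $6$. Hence Assumption~\ref{asm:sample} cannot be omitted.

One might instead impose the literal analogue of Assumption~\ref{asm:regularity}: each of the $2L$ variables $X\in\{\kappa^\ell(x),\Delta^\ell(x)\}$ has an almost sure upper bound $M_X$ with $\PP(X\le M_X/C)\le e^{-1/K}$. The example satisfies this too, so the exact error $\eps$ is still unattainable. However, the calculation in Lemma~\ref{lem:large} then gives $\kappa^\ell(x)\Delta^\ell(x)\le C^2\kappa^\ell\Delta^\ell$ for all $\ell$, except with probability $2Le^{-n/K}\le\delta/3$. Under this reading our proof gives the error $C^2\eps$, which has the $\mathcal{O}(\cdot)$ form stated in \cite[Theorem~4]{sipp}.

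\subsection{The Frobenius norm}

The proof of \cite[Lemma~12]{sipp} uses~\eqref{eq:frobenius}, and this is also the only property of $\norm{\cdot}_F$ that we use. For a fully-connected layer, the matrix and the array of parameters have the same norm. For a convolution they differ, and the theorem fails with the latter.

Take the constant input $(1,1)$ and seven layers, each a cyclic convolution with one filter. The filter is $(1,2)$ in the first layer and $(1,1)$ in the others. The sensitivities are $(1/3,2/3)$ and $(1/2,1/2)$ respectively, so all three assumptions hold with $C=4$. For $\cB=13$, the weight of sensitivity $1/3$ is deleted and the relative error is $1/3$. Each later layer doubles its input, although its filter has norm $\sqrt2$. Using the filter norm would give $\kappa^1=(\sqrt2/2)^6=1/8$ and $\Delta^1=1$, hence $\eps=1/6<1/3$.

\subsection{The sampling variants}

Apply a filter of $d$ ones cyclically to the constant input $(1,0,\dots,0)\in\mathbb{R}^d$. The output lists the weights, every $s_j$ equals $1$, and all three assumptions hold with $C=2$. On this instance the sampling rule of \cite[Algorithm~3]{sipp} draws $N$ uniform indices, where $N$ is the expected number of draws needed to see $\cB$ distinct ones, rounded to an integer. An index drawn $t$ times receives the weight $dt/N$.

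For \sipprand, let $d=\cB=2$. Then $N=3$, so no new weight equals $1$ and the error is positive, whereas $\eps=0$.

For \sipphybrid, fix $\delta$ and let $\cB=d/2$ with $d$ even and large. Then $N\sim d\log2$, so $\cB<N\le d$. The algorithm samples when $\bigl(\tilde S+\sqrt{\tilde S(\tilde S+6N)}\bigr)/N$ is below the deterministic error, where $\tilde S=\frac{2d}{3}\log(16d/\delta)$. The former is $\mathcal{O}(\log d)$ and the latter is $d$, so it does sample. With positive probability the draws are all distinct, and then $\norm{\hat\theta}_0>\cB$.

Thus neither sampling variant, as specified in that algorithm, satisfies the statement of Theorem~\ref{thm:main}. We make no claim about modified statements for them.

\end{document}
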